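# Rounding optimal $k$-median LP solutions without seeing the costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an optimal solution to the linear programming relaxation of the metric $k$-median problem can be rounded without looking at the instance. We work in the model in which every location has a positive demand and may be chosen as a center. Our randomized algorithm receives the fractional solution, but neither the distances nor the demands. It always opens at most $k$ centers, and the expected cost of each location is within a (large) absolute constant factor of its fractional cost. The same algorithm applies when the cost is the $p$th power of the distance, where it loses a factor of $O(1+\log^*\min(p,k))$ in the $\ell_p$ norm. We prove that this is best possible for all $p$ and $k$, and that no deterministic rounding of this kind achieves a constant factor, even for $p=1$. The lower bounds use non-uniform demands.

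## 1 Introduction

In the *metric $k$-median problem* we are given $n$ locations in a metric space, each with a demand. We open at most $k$ of them as centers, so as to minimize the demand-weighted sum of the distances to the nearest center. Charikar, Guha, Tardos & Shmoys [6] obtained the first constant performance guarantee by rounding an optimal solution $(x,y)$ of the natural linear program. Their algorithm consults the instance throughout: it sorts the locations by fractional cost, links them to their nearest neighbors, and weighs each link by length and demand.

We ask whether any of this is necessary. Call a rounding *oblivious* if its only input is $k$ and $(x,y)$, so that its output must be good for every metric and every set of demands for which $(x,y)$ is optimal. We give an oblivious rounding with a constant performance guarantee. If the cost is the $p$th power of the distance, we show that the best guarantee of an oblivious rounding, measured in the $\ell_p$ norm, is

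$$\Theta\bigl(1+\log^*\min(p,k)\bigr).$$

Our constants are very large, and we do not improve the approximation ratio of algorithms that may read the distances.

The roundings known to us all use the metric. Charikar & Li [7] achieve a factor of $3.25$. The "oblivious clustering" of Byrka, Sornat & Spoerhase [5] ignores the weights of an ordered objective, but not the distances. The closest algorithm is that of Byrka, Guo, Hu, Li, Wan & Wang [3], which depends only on $y$ and the distances between candidate centers. It works with a directed graph much like ours, rebuilds that graph from the distances in every iteration, and opens $k$ centers in expectation. With further work it gives an $\ell_p$ guarantee below 3 for every fixed $p$. For $p=1$, this approach has since led to a ratio below 2 [4], and a recent preprint gives $1+2/e+\epsilon$ [15].

Oblivious rounding was studied in general by Feige, Feldman & Talgam-Cohen [9]; Young [17] uses the term in a different sense. For maximization problems, they show by a minimax argument that the best ratio for rounding arbitrary feasible points is the integrality gap of the convex closure of the class of objectives. Since metrics form a convex cone, the same argument shows that an oblivious rounding for the $k$-median problem exists when the demands are known. It does not apply when the demands are hidden as well. Indeed, arbitrary feasible points then cannot be rounded within any factor. Neither can optimal points, if the candidate centers are separate from the clients (Proposition 14). Our result depends on a feature of the model of [6]: each candidate center has an optimal assignment of its own, and these assignments reveal part of the metric.

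The function $\log^*$ is familiar from the *asymmetric $k$-center problem*. Panigrahy & Vishwanathan [16] gave an $O(\log^* n)$-approximation algorithm for it, and Archer [1] obtained $O(\log^* k)$ by LP rounding. Halperin, Kortsarz & Krauthgamer [10] and Chuzhoy et al. [8] proved matching lower bounds. Our metrics are symmetric, but what $(x,y)$ reveals about them is not. If $j$ is assigned in part to $i$, then $i$ is near $j$ on the scale of $j$, and yet $j$ may be very far from $i$ on the scale of $i$. We borrow the recursive covering idea of [16, 1] and the layered set systems of [10, 8].

Our algorithm first builds a substitute metric, the total variation distance between assignments, and applies to it the filtering technique of Lin & Vitter [14], as in the first step of [6]. This finds every place where the unknown metric could have a tight cluster. We open most of these clusters. Everywhere else the assignment graph expands, so the remaining locations can be covered with strictly fewer centers than the fractional solution spends on them. This saving lets us meet the bound of $k$ exactly.

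The results also apply to nearest-neighbor graphs. Jung, Kannan & Lutz [11] showed that $k$ centers can serve every point within twice the distance to its $\lceil n/k\rceil$th nearest point. A constant factor is also possible if each point only ranks the others by distance [12, 13]. We show that if each point reveals only the unordered *set* of its $\lceil n/k\rceil$ nearest points, then the best factor is $\Theta(1+\log^* k)$.

## 2 The $k$-median problem

Let $N$ be the set of locations, $c$ a metric on $N$, and $d_j>0$ the demand at $j$. For $p\ge1$, the cost of a set $S$ of centers is $\sum_j d_j\,c(j,S)^p$, where $c(j,S)=\min_{i\in S}c_{ij}$. The linear programming relaxation is

$$\text{minimize}\sum_{i,j\in N}d_jc_{ij}^p\,x_{ij}\tag{1}$$

subject to

$$\sum_{i\in N}x_{ij}=1\ \ (j\in N),\qquad 0\le x_{ij}\le y_i\ \ (i,j\in N),\qquad\sum_{i\in N}y_i\le k.\tag{2}$$

An oblivious rounding maps $k$ and $(x,y)$ to a random set of at most $k$ locations. It has *ratio* $\alpha$, for given $p$ and $k$, if its expected cost is at most $\alpha^p$ times the integer optimum on every instance for which $(x,y)$ is optimal.

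We say that $c$ is *compatible* with a feasible solution $(x,y)$ if

$$x_{ij}>0\ \text{ and }\ c_{i'j}<c_{ij}\quad\Longrightarrow\quad x_{i'j}=y_{i'}.\tag{3}$$

If $(x,y)$ is optimal, then (3) holds, since otherwise part of $j$ could be moved from $i$ to $i'$. Our algorithm uses no other consequence of optimality. In particular, locations of zero demand may be allowed if their assignments satisfy (3).

For $A\subseteq N$, write $x_j(A)=\sum_{i\in A}x_{ij}$, and call $y(A)=\sum_{i\in A}y_i$ the *mass* of $A$. Draw an *arc* from $j$ to $i$ if $x_{ij}>0$. Let $\Gamma(j)$ be the set of locations reached from $j$ by one arc, and $\Gamma^2(j)$ the set reached by one or two arcs. Note that $y(\Gamma(j))\ge1$. The *radius* of $j$ is $r_j=\max_{i\in\Gamma(j)}c_{ij}$. The algorithm knows the arcs but not the radii.

Finally, let $T_0=1$ and $T_{h+1}=2^{T_h}$, and let $\log^*z$ be the least $h$ with $T_h\ge z$.

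### 2.1 Outline of the method

Fix a feasible solution $(x,y)$. The algorithm has three steps, and the properties listed below hold for every compatible metric.

**Step 1:** We group locations with similar assignments into disjoint *cores*, each of mass at least $4/5$.

**Step 2:** We close a random set of cores, and open one random center for each of the others. Let $S'$ be this set of centers, and let $Z_j=\min(c(j,S'),\,r_j/3)$, where $c(j,\emptyset)=\infty$. We will show that

$$\Pr[Z_j\ge\rho]\le330\;x_j(\{i:c_{ij}\ge\rho\})\qquad\text{for each }j\in N,\ \rho>0.\tag{4}$$

**Step 3:** We extend $S'$ to a set $S$ with $|S|\le k$. For each $j\in N$ there is a random integer $\ell_j\ge0$ such that

$$c(j,S)\le2^{29}(\ell_j+1)\,r_j,\tag{5}$$

and, conditioned on any outcome of Step 2,

$$\ell_j\le2+\log^*k,\qquad\Pr[\ell_j>h+1]\le2/T_h\quad\text{for each }h\ge0.\tag{6}$$

These properties give the main result.

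**Theorem 1** *Given only $k$ and a feasible solution $(x,y)$, the outlined method runs in expected polynomial time and opens a set $S$ of at most $k$ centers. For every compatible metric, every $j\in N$ and every $p\ge1$,*

$$\mathrm E[c(j,S)^p]^{1/p}\le2^{39}\bigl(5+\log^*\min(p,k)\bigr)\Bigl(\sum_ic_{ij}^p\,x_{ij}\Bigr)^{1/p}.$$

*Moreover, $c(j,S)\le2^{29}(3+\log^*k)\,r_j$ in every outcome.*

**Proof:** The last claim follows from (5) and (6). Multiplying (4) by $p\rho^{p-1}$ and integrating gives $\mathrm E[Z_j^p]\le330\sum_ic_{ij}^px_{ij}$. Since $Z_j$ equals either $c(j,S')$ or $r_j/3$, inequality (5) gives

$$c(j,S)\le3\cdot2^{29}(\ell_j+1)Z_j.$$

As $3\cdot330<2^{10}$, it suffices to show that $\mathrm E[(\ell_j+1)^p]^{1/p}\le5+\log^*\min(p,k)$, conditioned on any outcome of Step 2.

The bound in terms of $k$ is immediate. Let $h=\log^*p$. Since $T_{h+1}\ge2^p$ and each $T_{i+1}$ is at least $T_i^2$, we have $T_{h+s}\ge2^{ps}$ for $s\ge1$. Now

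$$\ell_j+1\le h+3+\sum_{s\ge1}\mathbf 1[\ell_j>h+s+1].$$

By (6) and Minkowski's inequality, the $L_p$ norm of the right-hand side is at most $h+3+\sum_{s\ge1}2\cdot2^{-s}=h+5$. □

Summing over $j$ with weights $d_j$ shows that the method has ratio $O(1+\log^*\min(p,k))$. This is a constant for the $k$-median problem ($p=1$) and for the $k$-means problem with centers among the locations ($p=2$).

## 3 Step 1: Consolidating assignments

We begin with what the arcs reveal about the metric. An arc from $j$ to $i$ is *one-way* if there is no arc from $i$ to $j$.

**Lemma 2** *Every compatible metric has the following properties.*

*(a) If $c_{ij}<r_j$, then $x_{ij}=y_i$.*

*(b) $r_i\le r_j+c_{ij}$ for all $i,j$.*

*(c) If $y_j>0$ and there is a one-way arc from $j$ to $i$, then $r_i\le r_j$.*

**Proof:** Part (a) restates (3). The ball of radius $r_j+c_{ij}$ about $i$ contains $\Gamma(j)$, and so has mass at least 1. If $r_i$ were larger than this radius, then by (a), location $i$ would be fully assigned within the ball. It would also have a positive assignment outside the ball, which is impossible. This proves (b). In (c) we have $x_{ji}=0<y_j$, so (a) gives $r_i\le c_{ij}\le r_j$. □

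Define the total variation distance between assignments,

$$\tau(i,j)=1-\sum_{a\in N}\min(x_{ai},x_{aj})=\max_{A\subseteq N}\bigl(x_i(A)-x_j(A)\bigr).$$

It is symmetric and satisfies the triangle inequality. Let $\epsilon_j=\sum_ix_{ij}\,\tau(i,j)$ be the fractional cost of $j$ with respect to $\tau$.

Consider the locations with $\epsilon_j\le1/20$ in nondecreasing order of $\epsilon_j$. Make $j$ a *leader* if $\tau(j,q)>1/2$ for every earlier leader $q$. For each leader $q$, define its *core* $U_q$, its *deficit* $\delta_q$, and its set of *hubs* $G_q$ by

$$U_q=\{i:\tau(i,q)\le1/4\},\qquad\delta_q=\max(0,\,1-y(U_q)),\qquad G_q=\bigcap_{u\in U_q}\Gamma^2(u).$$

The cores are disjoint, by the triangle inequality.

**Lemma 3** *(a) If $\epsilon_j\le1/20$, then some leader $q$ has $\epsilon_q\le\epsilon_j$ and $\tau(j,q)\le4\epsilon_j$.*

*(b) Each leader has $\delta_q\le4\epsilon_q\le1/5$.*

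*(c) Each leader has $x_q(G_q)\ge14/15$.*

**Proof:** By construction, some leader $q$ (possibly $j$ itself) has $\epsilon_q\le\epsilon_j$ and $\tau(j,q)\le1/2$. Multiply the inequality $\tau(j,q)\le\tau(i,j)+\tau(i,q)$ by $\min(x_{ij},x_{iq})$ and sum over $i$. This gives $(1-\tau(j,q))\,\tau(j,q)\le\epsilon_j+\epsilon_q\le2\epsilon_j$, and (a) follows.

Markov's inequality gives $y(U_q)\ge x_q(U_q)\ge1-4\epsilon_q$, which is (b).

If $a\notin G_q$, then there is a $u\in U_q$ such that $a\notin\Gamma(i)$ for all $i\in\Gamma(u)$. Also $x_q(\Gamma(u))\ge1-\tau(u,q)\ge3/4$. Hence

$$\tfrac34\,x_q(N\setminus G_q)\le\sum_{a,i:\,a\notin\Gamma(i)}x_{aq}x_{iq}=\sum_ix_{iq}\,x_q(N\setminus\Gamma(i))\le\sum_ix_{iq}\,\tau(i,q)\le\tfrac1{20},$$

which is (c). □

The next two lemmas explain the choice of $\tau$. The first says that the graph expands outside the cores of deficit zero. The second says that $\epsilon_j$ is small whenever most of $j$ is assigned well within its radius.

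**Lemma 4** *If $y(\Gamma^2(v))\le21/20$, then $v\in U_q$ for a leader $q$ with $\delta_q=0$.*

**Proof:** For each $i\in\Gamma(v)$,

$$1+\tau(i,v)=\sum_a\max(x_{ai},x_{av})\le y(\Gamma^2(v)).$$

So $\tau(i,v)\le1/20$, and hence $\epsilon_v\le1/20$. By Lemma 3(a), some leader $q$ has $\tau(v,q)\le1/5$. Thus $U_q$ contains both $v$ and $\Gamma(v)$, and $y(U_q)\ge1$. □

**Lemma 5** *Let $c$ be compatible, let $0<\rho\le r_j/3$, and let $u=x_j(\{i:c_{ij}\ge\rho\})$. Then $\epsilon_j\le2u$.*

**Proof:** Let $A=\{i:c_{ij}<\rho\}$. For $a,b\in A$, Lemma 2(b) gives

$$c_{ab}<2\rho\le r_j-\rho<r_j-c_{aj}\le r_a.$$

By Lemma 2(a), $x_{ba}=y_b=x_{bj}$. So the assignments of $a$ and $j$ agree on $A$, and $\tau(a,j)\le1-x_j(A)=u$. The locations in $A$ therefore contribute at most $u$ to $\epsilon_j$, and so do those outside $A$. □

## 4 Step 2: Closing deficient cores

We close the core of each leader $q$ with probability $\pi_q=\min(1,40\delta_q)$, using systematic sampling. That is, we lay half-open intervals of lengths $\pi_q$ end to end, draw $\xi$ uniformly from $[0,1)$, and close the cores whose intervals meet $\xi+\mathbb Z$. In every outcome, more than $\sum_q\pi_q-1$ cores are closed.

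The other cores are *open*. For each open core $U_q$, we independently draw a center $s_q$ from the distribution $x_q$ conditioned on $G_q$. These centers form $S'$. Every location in an open core has a path of at most two arcs to $S'$.

**Lemma 6** *Inequality (4) holds for every compatible metric.*

**Proof:** We may assume that $\rho\le r_j/3$, since otherwise the left-hand side is 0. Let $A$ and $u$ be as in Lemma 5. If $\epsilon_j>1/20$, then $u>1/40$ and there is nothing to prove.

Otherwise, let $q$ be the leader given by Lemma 3(a). Its core is closed with probability at most $40\delta_q\le160\epsilon_j\le320u$. If it is open, then $s_q\notin A$ with probability at most

$$\tfrac{15}{14}\,x_q(N\setminus A)\le\tfrac{15}{14}\,(u+4\epsilon_j)\le10u.$$

If neither event occurs, then $c(j,S')<\rho$. □

## 5 Step 3: Covering the remaining locations

Fix the outcome of Step 2. Let $U$ be the union of the open cores, and let $M=y(N\setminus U)$. Call $v$ *settled* if $v\in U$ or $\Gamma^2(v)$ meets $U$. A settled location has a path of at most four arcs to $S'$. Cores of deficit zero are never closed, so Lemma 4 gives

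$$\Gamma^2(v)\subseteq N\setminus U\quad\text{and}\quad y(\Gamma^2(v))>21/20\qquad\text{for each unsettled }v.\tag{7}$$

If $M=0$, then every location is settled, and (5) and (6) hold with $S=S'$ and $\ell_j=0$ (by the argument of Lemma 10). So assume that $M>0$. We first choose at most $18M$ tentative centers, and then merge them until at most $0.96M$ remain.

Let $D(v)$ be the set of locations reached from $v$ by a one-way arc. An unsettled location $v$ with $y_v>0$ is *steep* if $y(D(v))\ge1/2$, and *flat* otherwise.

**Flat locations.** For a flat $v$, the set $\Gamma(v)\setminus D(v)$ has mass more than $1/2$ and lies in $N\setminus U$. Choose a maximal family $\Phi$ of flat locations for which these sets are disjoint. Then $|\Phi|\le2M$. If the sets of $v$ and $v'$ share a location $i$, then there are arcs from $v$ to $i$ and from $i$ to $v'$. So every flat location has a path of at most two arcs to $\Phi$.

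**Steep locations.** Let $H=\log^*k$. We construct sets $V_0,\dots,V_H$.

The set $V_H$ is built greedily, starting with all steep locations unmarked. While there is a location $i$ such that the unmarked steep locations $v$ with $i\in D(v)$ have mass at least $1/(4M)$, add $i$ to $V_H$ and mark those locations. This gives $|V_H|\le4M^2\le4MT_H$.

For $0\le h<H$, put each $v\in N\setminus U$ into $V_h$ independently with probability $\min(1,4T_hy_v)$. Let

$$Y=V_0\ \cup\ \bigcup_{0\le h<H}\{v\in V_{h+1}:\ v\text{ is steep and }D(v)\cap V_h=\emptyset\}.$$

Repeat the sampling until $|Y|\le16M$.

For each $v$ with $y_v>0$, let $\ell(v)$ be the least number of arcs on a path of one-way arcs from $v$ to a location that is in $Y$ or is not steep.

**Lemma 7** *Each sampling attempt succeeds with probability at least $1/2$. For each $v$ with $y_v>0$, we have $\ell(v)\le H+2$, and $\Pr[\ell(v)>h+1]\le2/T_h$ for all $h\ge0$.*

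**Proof:** In a single attempt, for each steep $v$ and each $h<H$,

$$\Pr[D(v)\cap V_h=\emptyset]\le e^{-2T_h}\le T_{h+1}^{-2}.\tag{8}$$

The sets $V_h$ are independent, and $\mathrm E|V_h|\le4MT_h$. Hence $\mathrm E|Y|\le4M+4M\sum_{h\ge1}1/T_h\le8M$. By Markov's inequality the attempt succeeds with probability at least $1/2$, so conditioning on success at most doubles (8).

By induction on $h$, every $v\in V_h$ has $\ell(v)\le h$. Let $B$ be the set of steep locations that were never marked. By the stopping rule,

$$\tfrac12\,y(B)\le\sum_{v\in B}y_v\,y(D(v))=\sum_{i\notin U}y_i\;y(\{v\in B:i\in D(v)\})<\tfrac14.$$

So $y(B)<1/2$, and each steep $v$ has a one-way arc to some $w\notin B$. This $w$ either is not steep or has a one-way arc to $V_H$. Therefore $\ell(v)\le H+2$, which also proves the tail bound for $h>H$.

The tail bound is trivial if $h=0$ or if $v$ is not steep. If $1\le h\le H$ and $v$ is steep, then $\ell(v)>h$ implies that $D(v)$ misses $V_{h-1}$. This has probability at most $2/T_h^2$. □

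**Merging.** Start with $X=Y\cup\Phi$, and repeat the following round 12 times.

- Delete the settled members of $X$.
- Choose a maximal collection of disjoint pairs $\{v,v'\}\subseteq X$ with $\Gamma^2(v)\cap\Gamma^2(v')\ne\emptyset$, and replace each pair by one location of this intersection.

The output is $S=S'\cup X$.

**Lemma 8** *If initially $|X|\le18M$, then finally $|X|\le0.96M$. Every initial member of $X$ has a path of at most 26 arcs to $S$.*

**Proof:** In any round, the members left unpaired have disjoint sets $\Gamma^2(v)$. By (7), there are at most $\frac{20}{21}M$ of them. A round that starts with $m$ members therefore ends with at most $\frac12(m+\frac{20}{21}M)$. After 12 rounds there are at most $(\frac{20}{21}+\frac{18}{4096})M<0.96M$.

Each replacement moves a member along at most two arcs. So an initial member either reaches the final $X$ within 24 arcs, or reaches a settled location within 22. □

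**Lemma 9** *In every outcome, $|S|\le k$.*

**Proof:** Let $\Delta$ be the total deficit of the open cores. Then $|S'|\le y(U)+\Delta$, and so

$$|S|\le y(U)+\Delta+0.96M\le k+\Delta-0.04M.$$

If $\Delta<1$, we are done, since $|S|$ and $k$ are integers.

Suppose that $\Delta\ge1$. An open core has $\pi_q<1$, and hence $\pi_q=40\delta_q$. So more than $40\Delta-1\ge39\Delta$ cores were closed. These cores are disjoint, lie outside $U$, and have mass at least $4/5$ each. Thus $M\ge31\Delta$, and $0.04M\ge\Delta$. □

For each $j\in N$, fix in advance a location $v_j\in\Gamma(j)$, and set $\ell_j=\ell(v_j)$. Then (6) is Lemma 7, and it remains to prove (5).

**Lemma 10** *There is a path of at most $\ell_j+29$ arcs from $j$ to $S$, and (5) holds for every compatible metric.*

**Proof:** Go from $j$ to $v_j$, and then along $\ell_j$ one-way arcs to a location $w$ that is in $Y$, is flat, or is settled. In each case, $w$ has a path of at most 28 arcs to $S$.

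By Lemma 2(b), $r_{v_j}\le2r_j$. The head of any arc has positive mass, so Lemma 2(c) shows that the radius does not increase along the one-way arcs. Hence $c_{jw}\le(1+2\ell_j)r_j$.

Let $\phi(v)=c_{jv}+r_j$, so that $\phi(w)\le2(\ell_j+1)r_j$. An arc leaving $v$ has length at most $r_v\le\phi(v)$, so following it at most doubles $\phi$. The last 28 arcs therefore give (5). □

This completes the proof of Theorem 1.

## 6 What the algorithm needs to know

We now vary the information available to the algorithm. Suppose first that there is no linear program, and that each point $j$ reports only the unordered set $\Gamma(j)$ of its $t=\lceil n/k\rceil$ nearest points, itself included. Set $y_i=1/t$ for all $i$, and $x_{ij}=1/t$ for $i\in\Gamma(j)$. This solution is feasible, and the metric is compatible with it. Theorem 1 gives the following.

**Corollary 11** *From these sets alone, one can draw a set $S$ of at most $k$ centers such that, for every $j$, the distance $c(j,S)$ is always $O(1+\log^*k)$ times the largest distance from $j$ to $\Gamma(j)$, and is in expectation $O(1)$ times the average distance.*

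If the order of the distances is also known, the $\log^*$ disappears. The proof uses the expanding approvals rule of Aziz & Lee [2], in the manner of [12].

**Theorem 12** *Suppose that, in addition to $(x,y)$, we are given each location's ranking of $N$ by distance in a compatible metric. Then Theorem 1 holds with absolute constants in place of the factors that involve $\log^*$.*

**Proof:** We change only the initial set $X$ in Step 3. Start with all of $N\setminus U$ unmarked, and proceed in stages $s=1,\dots,n$. In stage $s$, while some $i$ is among the first $s$ choices of unmarked locations of total mass at least 1, add $i$ to $X$ and mark those locations. Then $|X|\le M$, so Lemmas 8 and 9 apply.

A settled $j$ has $c(j,S)\le2^4r_j$. Let $j$ be unsettled, and let $s$ be the number of locations within $2r_j$ of $j$. Every $w\in\Gamma(j)$ has $j$ among its first $s$ choices, and $\Gamma(j)\subseteq N\setminus U$ has mass at least 1. So by the end of stage $s$, some $w\in\Gamma(j)$ has been marked by one of its first $s$ choices, say $i$. There are at least $s$ locations within $3r_j$ of $w$, and therefore $c_{ij}\le4r_j$. By Lemma 8 and the doubling argument of Lemma 10, $c(j,S)\le5\cdot2^{26}r_j$. Thus (5) holds with $\ell_j=0$. □

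For fixed $p$, approximate compatibility is enough.

**Theorem 13** *Let $\beta\ge1$, and suppose only that $c_{ij}\le\beta c_{i'j}$ whenever $x_{ij}>0$ and $x_{i'j}<y_{i'}$. Then the algorithm of Theorem 1 satisfies $\mathrm E[c(j,S)^p]\le K\sum_ic_{ij}^px_{ij}$ for every $j$, where $K$ depends only on $p$ and $\beta$.*

**Proof:** Redefine $r_j$ as the least radius of a ball of mass at least 1 about $j$. Lemma 2(b) still holds. No arc leaving $j$ is longer than $\beta r_j$, since otherwise $j$ would be fully assigned within this ball and also in part outside it. Some arc leaving $j$ has length at least $r_j$, so $x_{ij}=y_i$ whenever $c_{ij}<r_j/\beta$. Hence the proofs of Lemmas 5 and 6 apply with $r_j/(3\beta)$ in place of $r_j/3$, including in the definition of $Z_j$.

Each arc multiplies $\phi$ by at most $1+\beta$. The path of Lemma 10 therefore gives $c(j,S)\le3\beta(1+\beta)^{\ell_j+29}Z_j$. By (6), the conditional $p$th moment of $(1+\beta)^{\ell_j}$ is bounded in terms of $p$ and $\beta$. □

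On the other hand, we cannot do without the assignments of the candidate centers.

**Proposition 14** *Let $k\ge2$ and $p\ge1$. No rounding that sees only $(x,y)$ has expected cost within a bounded factor of the cost of $(x,y)$ in either of the following settings:*

*(a) $(x,y)$ is optimal, but the candidate centers are separate from the clients and have no assignments;*

*(b) the model is that of Section 2, but $(x,y)$ is only required to be feasible.*

**Proof:** Take $2k$ locations with $y=1/2$. For each pair $\{a,b\}$ of them, take a client $j$ with $y_j=0$, assigned half to $a$ and half to $b$. In (b), give the $2k$ locations any feasible assignments.

A set of at most $k$ centers that includes $m$ clients avoids at least $\binom{k+m}2>m$ of the pairs. It therefore avoids some triple $\{j,a,b\}$. So some fixed triple is avoided with positive probability.

Let the distances within this triple be $\eta$, and let all other distances be 1. Give $j$ demand $\eta^{-p}$, and let all other demands be 1. Then $(x,y)$ has cost at most $n$, and it is optimal in setting (a). The expected cost of the rounding is unbounded as $\eta\to0$. □

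## 7 Bounding the ratio from below

### 7.1 The outline of the proof

For each integer $L\ge2$, we construct a fractional solution and then a family of instances for which it is optimal.

**Step A: A layered solution.** The main part of the solution has $n_L$ locations and mass $k_L$, where $\log^*n_L=O(L)$. Every set of $k_L$ centers misses a part of it that is closed under following arcs and is $L$ layers deep.

**Step B: Hiding an instance.** We choose a metric in which that part is far from everything else, and demands that make the solution optimal.

These steps give the following theorem.

**Theorem 15** *There are absolute constants $\kappa>0$ and $k_0$ such that the following hold for all $k\ge k_0$.*

*(a) For $p\ge k_0$, every oblivious rounding has ratio at least $\kappa\log^*\min(p,k)$.*

*(b) For $p\ge1$, every deterministic oblivious rounding has ratio at least $\kappa\log^*k$.*

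*(c) For some $n$, no rule that sees only the sets of Corollary 11 can guarantee that $c(j,S)<(\kappa\log^*k)\,r_j$ for all $j$.*

Since every ratio is at least 1, part (a) matches Theorem 1 for all $p$ and $k$.

### 7.2 Step A: A layered solution

The construction is a variant of those in [10, 8]. Let

$$A=2L^2,\qquad a_1=A+1,\qquad b_h=2a_h^2,\qquad a_{h+1}=2(A+1)\,a_h\binom{b_h}{a_h},\qquad\mu=a_L.$$

Layer $W_0$ consists of a single *root*, with $y=1$, assigned to itself. For $1\le h\le L$, layer $W_h$ has $\mu a_h$ locations, each with $y=1/a_h$. The total mass is $k_L=\mu L+1$. Let $n_L$ be the number of these *layered* locations.

Each layered location other than the root has a set of *children*, of mass 1, in the previous layer. The only child of a location in $W_1$ is the root. For $1\le h<L$, divide $W_h$ into $\mu/(2a_h)$ blocks of size $b_h$; this is possible because $2a_h$ divides $\mu$. For each block and each $a_h$-element subset of that block, $W_{h+1}$ contains $2(A+1)b_h$ locations having that subset as their children. This accounts for exactly $\mu a_{h+1}$ locations. Set $x_{vv}=y_v$, and $x_{iv}=(1-y_v)y_i$ for each child $i$ of $v$.

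Since $a_h\ge9$, we have $a_{h+1}\le2a_h^2\,4^{a_h^2}\le2^{2^{a_h}}$. Also $n_L\le2a_L^2$. Hence $\log^*n_L=O(L)$.

Call a location of $W_h$, with $h\ge1$, *clear* for a set $S$ if neither it nor any of its descendants other than the root belongs to $S$.

**Lemma 16** *If $S$ contains at most $Lk_L$ layered locations, then each of $W_1,\dots,W_L$ has at least $\mu$ clear locations.*

**Proof:** Note that $Lk_L\le\mu A$. The claim holds for $W_1$, since $|W_1|=\mu(A+1)$.

Suppose that it holds for $W_h$. The blocks with fewer than $a_h$ clear locations contain fewer than $\mu/2$ clear locations in total. So at least $\mu/(2b_h)$ blocks contain $a_h$ or more. These blocks give at least $\mu(A+1)$ locations of $W_{h+1}$ all of whose children are clear. At most $\mu A$ of these belong to $S$. □

Given $k\ge k_L$, we complete the solution with two more kinds of locations.

- There are $k-k_L$ *extra* locations, each with $y=1$ and assigned to itself.
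- Each $j\in W_L$ has $n_L+k_L$ *twins*. A twin $v$ has $y_v=0$, has the same children as $j$, and has $x_{iv}=y_i$ for each child $i$. We give twins the layer number $L$.

### 7.3 Step B: Hiding an instance

Let $F$ be a set of layered locations and twins that is closed under taking children and meets every layer. Write $h(v)$ for the layer number of $v$. For distinct $u$ and $v$, define

$$c_{uv}=\begin{cases}\max(1,|h(u)-h(v)|)&\text{if }u,v\in F,\\ L&\text{otherwise.}\end{cases}\tag{9}$$

This is a metric, because its restriction to $F$ is a metric of diameter $L$. Let $\rho_v=1$ for $v\in F$, and $\rho_v=L$ otherwise. Every other location is at distance at least $\rho_v$ from $v$, and the children of $v$ are at distance exactly $\rho_v$.

Choose weights $w_v$ that equal 1 on layered locations, lie in $(0,1]$ on twins, and equal some $\Lambda\ge1$ on extra locations. Set $d_v=w_v/\rho_v^p$.

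**Lemma 17** *The solution $(x,y)$ is optimal for this instance. The integer optimum is at most the total weight of the layered locations and the twins.*

**Proof:** Any feasible $(x',y')$ costs at least $\sum_vw_v(1-x'_{vv})$. Since $x'_{vv}\le1$ and $\sum_vx'_{vv}\le k$, we have

$$\sum_vw_vx'_{vv}\le(\Lambda-1)(k-k_L)+k.$$

Both inequalities are tight for $(x,y)$.

For the second claim, open the extra locations and one location of $F$ in each layer. This uses at most $k$ centers, since $L+1\le k_L$. Every other location $v$ is then at distance $\rho_v$ from a center. □

**Proof of Theorem 15:** Take $k_0=n_2$. Let $L$ be the largest integer with $n_L\le\min(p,k)$ in part (a), and with $n_L\le k$ in parts (b) and (c). Since $\log^*n_{L+1}=O(L)$, it suffices to prove lower bounds of $\Omega(L)$.

If a rounding leaves some extra location closed with positive probability, then letting $\Lambda\to\infty$ shows that its ratio is unbounded. So we may assume that it opens at most $k_L$ other locations.

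(a) By Lemma 16, some $j\in W_L$ is clear with probability at least $1/n_L$. Let $F$ consist of $j$ and its descendants, and give the twins total weight at most 1. The integer optimum is at most $2n_L$. Whenever $j$ is clear, $S\cap F$ contains at most the root, and so $c(j,S)=L$. The ratio is therefore at least $L\,(2n_L^2)^{-1/p}$. This is at least $L/2$, because $p\ge n_L\ge\log_2(2n_L^2)$.

(b) Let $S$ be the output, and let $j\in W_L$ be clear. Let $F$ consist of $j$, its descendants, and $n_L$ twins of $j$ that are not in $S$. Give these twins weight 1 each, and give the other twins total weight at most 1. The integer optimum is at most $3n_L$, whereas $S$ costs at least $n_LL^p$. The ratio is at least $L/3$.

(c) Let $t=a_L$, and replace each location $v$ by $ty_v$ points, so that the twins disappear and $n=tk$. The $t$ copies of the root, or of an extra location, list one another. Every other point lists itself and $t-1$ of the $t$ copies of its children.

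Define distances between distinct points by (9), except that copies of the same extra location are at distance $\eta\le1$. For every $F$, each list is then a set of $t$ nearest points. Letting $\eta\to0$ shows that $S$ must contain a copy of every extra location. By Lemma 16, applied to the locations that have a copy in $S$, some $j\in W_L$ is clear. Let $F$ consist of $j$ and its descendants. Each copy of $j$ then has radius 1, and is at distance $L$ from $S$. □

Since Lemma 16 allows $Lk_L$ centers, the proof of (a) also shows that, for $k=k_L$ and $p\ge n_L$, the lower bound persists when the rounding may open $Lk$ centers.

## References

[1] A. Archer. Two $O(\log^*k)$-approximation algorithms for the asymmetric $k$-center problem. In *Proceedings of IPCO*, 2001.

[2] H. Aziz and B. E. Lee. The expanding approvals rule: improving proportional representation and monotonicity. *Social Choice and Welfare*, 54, 2020.

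[3] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. $k$-clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[4] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

[5] J. Byrka, K. Sornat, and J. Spoerhase. Constant-factor approximation for ordered $k$-median. In *Proceedings of STOC*, 2018.

[6] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *J. Comput. System Sci.*, 65, 2002.

[7] M. Charikar and S. Li. A dependent LP-rounding approach for the $k$-median problem. In *Proceedings of ICALP*, 2012.

[8] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. *J. ACM*, 52:538–551, 2005.

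[9] U. Feige, M. Feldman, and I. Talgam-Cohen. Oblivious rounding and the integrality gap. In *Proceedings of APPROX*, 2016.

[10] E. Halperin, G. Kortsarz, and R. Krauthgamer. Tight lower bounds for the asymmetric $k$-center problem. ECCC Report TR03-035, 2003.

[11] C. Jung, S. Kannan, and N. Lutz. Service in your neighborhood: fairness in center location. In *Proceedings of FORC*, 2020.

[12] Y. H. Kalayci, D. Kempe, and V. Kher. Proportional representation in metric spaces and low-distortion committee selection. In *Proceedings of AAAI*, 2024.

[13] L. Kellerhals and J. Peters. Proportional fairness in clustering: a social choice perspective. arXiv:2310.18162, 2023.

[14] J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In *Proceedings of STOC*, pages 771–782, 1992.

[15] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

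[16] R. Panigrahy and S. Vishwanathan. An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. *J. Algorithms*, 27, 1998.

[17] N. E. Young. Randomized rounding without solving the linear program. In *Proceedings of SODA*, 1995.
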